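\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\GG}{\mathbb G}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title[Deviation rates for nearly Gaussian chiral matrices]{Exact deviation rates for extremal eigenvalues of large chiral non-Hermitian random matrices with nearly Gaussian entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the maximally non-Hermitian chiral random matrix with parameters $n$ and $v$, where $v/n\to\alpha<\infty$, when the entries are i.i.d.\ copies of a non-Gaussian variable $\xi$. We assume that the density of $\xi$ has the symmetries of the square, and that the Hessian of its logarithm differs from the Gaussian one by at most a small constant independent of $n$. We find the exact rates, at speed $n^2$, for the whole left tail of the spectral radius and for a spectral hole of bounded radius at the origin. The rates are not universal. Each depends only on the law of $|\xi|$, and each determines that law. We also find the joint eigenvalue density, on bounded configurations, up to a factor $e^{o(n^2)}$.
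\end{abstract}
\maketitle

{\bf AMS Classification Subjects 2020:} 60F10, 60B20, 15B52

\section{Introduction}

The typical behavior of the eigenvalues of a large random matrix depends very little on the law of its entries. Much less is known about rare events that move a positive fraction of the eigenvalues, whose probabilities decay like $e^{-cn^2}$. For non-Hermitian matrices, the constant $c$ has been computed when the eigenvalues form a Coulomb gas; see for instance \cite{APS,Charlier,CMV}.

For integers $n\ge1$ and $v\ge0$ put $m=n+v$. Let $\Phi$ and $\Psi$ be independent $m\times n$ matrices whose entries are i.i.d.\ copies of a centered complex variable $\xi$ with $\E|\xi|^2=1$. The Dirac matrix
$$\mathcal D=\frac1{\sqrt n}\begin{pmatrix}0&\Phi\\ \Psi^*&0\end{pmatrix}$$
has $v$ zero eigenvalues and $n$ pairs $\pm\zeta_j$. For Gaussian $\xi$ this is Osborn's model \cite{Osborn} at maximal non-Hermiticity. We work with the numbers $\lambda_j=(n/m)^{1/2}\zeta_j^2$, which are the eigenvalues of $(mn)^{-1/2}\Psi^*\Phi$. Throughout,
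$$v/n\to\alpha\in[0,\infty),\qquad \gamma=1+\alpha,$$
and $\kappa(t)$ is the nonnegative root of $\kappa(\kappa+\alpha)=\gamma t^2$.

In the Gaussian case, Chang, Jiang and Qi \cite{CJQ} found the Gumbel fluctuations of $\max_j|\lambda_j|$ around $1$. Ma and Wang \cite[Theorems 1 and 2]{MW} then proved that, for $x>0$,
\begin{equation}\label{MW}
\begin{aligned}
\frac1{n^2}\log\PP\big(\max_j|\lambda_j|\le x\big)&\to-I_\alpha(x),& I_\alpha(x)&=\int_x^\infty(1-\kappa(t))_+^2\,\frac{dt}t,\\
\frac1{n^2}\log\PP\big(\min_j|\lambda_j|\ge x\big)&\to-J_\alpha(x),& J_\alpha(x)&=\int_0^x\big(\kappa(t)^2-(\kappa(t)-1)_+^2\big)\frac{dt}t.
\end{aligned}
\end{equation}
These integrals are their functions $I^{(l)}_\alpha$ and $\widehat J_\alpha$, as one checks by differentiation. The first limit extends to $x\ge1$ by monotonicity. The rightmost eigenvalue was treated later in \cite{MM}, again for Gaussian entries.

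We ask which features of $\xi$ these two rates record. Can they be computed from the entry law, and can the entry law be read back from them?

The closest non-Hermitian result we know is due to Han \cite{Han}. For a square matrix with i.i.d.\ sub-Gaussian entries of bounded density, it bounds the left tail of the spectral radius by $e^{-cn^2}$, without identifying a rate. For Wigner matrices, non-Gaussian rates are known at speeds below $n^2$ \cite{BC,GH}. The preprint \cite{Formal} treats the non-Gaussian part of a Wigner matrix as a small perturbation and introduces a Haar unitary into the density, as we do, in order to reach a formal large deviation principle. In physics it has been argued that, at high temperature, entrywise constraints in a matrix model act only through a spherical constraint \cite{CKPR,HMS}. Our formulas agree with this idea. To our knowledge, they are the first exact rates at speed $n^2$ for the eigenvalues of a non-Hermitian matrix with independent non-Gaussian entries.

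We write $\xi\in\mathcal C_\eps$ if $\E|\xi|^2=1$ and $\xi$ has a density $\pi^{-1}e^{-|z|^2+w(z)}$ with
$$w\in C^2(\mathbb R^2),\qquad w(iz)=w(\bar z)=w(z),\qquad \sup_z\|\nabla^2w(z)\|\le\eps .$$
An example is $\sqrt{1-t}\,\xi_0+\sqrt t\,\xi_1$ for small $t$, where $\xi_0$ is Gaussian and $\xi_1$ is independent and uniform on $\{\pm1,\pm i\}$. The law of $\xi$ is fixed as $n\to\infty$. Put
$$\Lambda(\theta)=\log\E e^{\theta|\xi|^2},\qquad \Lambda^*(r)=\sup_{\theta\in\mathbb R}\{\theta r-\Lambda(\theta)\},\qquad \ell(s)=s-1-\log s .$$
For Gaussian entries, $\Lambda^*=\ell$.

\subsection{Large deviation probabilities for $\max_j|\lambda_j|$ and $\min_j|\lambda_j|$}

\begin{thm}\label{tmax}
There is $\eps=\eps(\alpha)>0$ such that, for all $\xi\in\mathcal C_\eps$ and $0<x<1$,
$$\lim_{n\to\infty}\frac1{n^2}\log\PP\big(\max_j|\lambda_j|\le x\big)=-I^\xi_\alpha(x),$$
where
$$I_\alpha^\xi(x)=\inf_{r>0}\,\sup_{s>0}\Big\{I_\alpha(xs/r)+2\gamma\big(\Lambda^*(r)-\ell(s)\big)\Big\}.$$
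\end{thm}

\begin{thm}\label{tmin}
For each $L\ge1$ there is $\eps=\eps(\alpha,L)>0$ such that, for all $\xi\in\mathcal C_\eps$ and $0<x\le L$,
$$\lim_{n\to\infty}\frac1{n^2}\log\PP\big(\min_j|\lambda_j|\ge x\big)=-J^\xi_\alpha(x),$$
where
$$J_\alpha^\xi(x)=\inf_{r>0}\,\sup_{s>0}\Big\{J_\alpha(xs/r)+2\gamma\big(\Lambda^*(r)-\ell(s)\big)\Big\}.$$
\end{thm}

The next theorem answers the inverse question and locates the first non-universal term.

\begin{thm}\label{tinv}
Let $\eps=\eps(\alpha,L)$ be small enough and let $\xi,\tilde\xi\in\mathcal C_\eps$.
\begin{enumerate}
\item The functions $I^\xi_\alpha$ and $I_\alpha^{\tilde\xi}$ agree on some nonempty open subinterval of $(0,1)$ if and only if $|\xi|$ and $|\tilde\xi|$ have the same law. The same holds for $J^\xi_\alpha$ and $J_\alpha^{\tilde\xi}$ on $(0,L)$.
\item As $x\uparrow1$ and as $x\downarrow0$, respectively,
\begin{align*}
I^\xi_\alpha(x)-I_\alpha(x)&=\frac{2-\E|\xi|^4+o(1)}{4(1+\alpha)}\,(1-\kappa(x))^4,\\
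J^\xi_\alpha(x)-J_\alpha(x)&=\frac{2-\E|\xi|^4+o(1)}{4(1+\alpha)}\,\kappa(x)^4 .
\end{align*}
\end{enumerate}
\end{thm}

\begin{rmk}
Within $\mathcal C_\eps$, the Gaussian rates \eqref{MW} therefore hold exactly when $|\xi|^2$ is exponential. This includes non-Gaussian laws, such as the densities $\pi^{-1}e^{-|z|^2}(1+th(|z|)\cos(4\arg z))$ with $h\in C_c^\infty(0,\infty)$ and $t$ small. For every law in the class, the cubic term of $I_\alpha$ at $x=1$ is unchanged, and the fourth moment enters at order $(1-x)^4$.
\end{rmk}

\subsection{The joint density of $(\lambda_j)_{1\le j\le n}$}

The same proof gives a pointwise statement, in which the phase of $\xi$ enters only if the barycenter of the eigenvalues is moved. Let $\boldsymbol\xi\in\C^2$ consist of two independent copies of $\xi$. For a positive definite $2\times2$ matrix $R$, let
$$\boldsymbol\Lambda^*(R)=\sup_{\Theta=\Theta^*}\big\{\tr\Theta R-\log\E e^{\boldsymbol\xi^*\Theta\boldsymbol\xi}\big\}.$$
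For $\rho\in\C$ and $r>|\rho|$, put
$$R_{r,\rho}=\begin{pmatrix}r&\rho\\ \bar\rho&r\end{pmatrix},\qquad \Lambda^*_\rho(r)=\frac12\boldsymbol\Lambda^*(R_{r,\rho})+\frac12\log\Big(1-\frac{|\rho|^2}{r^2}\Big).$$
When $\rho=0$, symmetry and concavity allow us to take $\Theta$ diagonal, so $\Lambda_0^*=\Lambda^*$. Let $q_n^\xi$ be the symmetric joint density of $(\lambda_j)$, and let $q_n$ be the Gaussian one.

\begin{thm}\label{tdens}
For each $L\ge1$ there is $\eps=\eps(\alpha,L)>0$ such that, for $\xi\in\mathcal C_\eps$, a version of $q_n^\xi$ has the following property. Let $\boldsymbol\lambda=\boldsymbol\lambda^{(n)}$ consist of $n$ distinct nonzero points of modulus at most $L$, with empirical measures converging weakly to $\mu$. Then, with $\rho=\gamma^{-1/2}\int z\,d\mu$,
\begin{multline*}
\lim_{n\to\infty}\frac1{n^2}\log\frac{q_n^\xi(\boldsymbol\lambda)}{q_n(\boldsymbol\lambda)}\\
=-\inf_{r>|\rho|}\sup_{s>0}\Big\{\int_1^{s/r}\!\!\int\big(2\kappa(t|z|)-1\big)\,\mu(dz)\frac{dt}t+2\gamma\big(\Lambda_\rho^*(r)-\ell(s)\big)\Big\}.
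\end{multline*}
\end{thm}

\begin{rmk}
Some hypothesis on $\xi$ is needed. If $\PP(\xi=0)=p_0>0$, the event $\Phi=0$ bounds the left-tail rate by $\gamma\log(1/p_0)$. On the other hand, taking $s=1$ shows that the formula of Theorem \ref{tmax} has lower limit at least $2\gamma\log(1/p_0)$ as $x\downarrow0$. We do not know the largest class on which the formulas hold, and we do not treat $\alpha=\infty$.
\end{rmk}

Eigenvalues of non-normal matrices are unstable, so we never approximate the events. We use instead the chiral symmetry $(\Phi,\Psi)\mapsto(U\Phi V,U\Psi V)$, which preserves the eigenvalues for \emph{independent} unitaries $U$ and $V$. A single square matrix has no such symmetry. Theorem \ref{torb} computes the average of the non-Gaussian weight over each bounded orbit. To leading order, it depends only on the $2\times2$ Gram matrix of $(\Phi,\Psi)$.

Section 2 collects the tools. Section 3 evaluates the orbit average, and Section 4 deduces Theorems \ref{tmax}--\ref{tdens}. The longest lemma is proved in the Appendix.

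\section{Preliminaries}

We regard $X=(\Phi,\Psi)$ as an $m\times n$ array with entries $X_{kj}\in\C^2$. We write $\|X\|$ for the larger of the two operator norms, $\|X\|_1$ for the sum of the two trace norms, and $|X|$, $\langle\cdot,\cdot\rangle$ for the Euclidean norm and real inner product. Put
$$R(X)=\frac1{mn}\sum_{k,j}X_{kj}X_{kj}^*,\qquad T_K(X)=\sum_i(\mathsf s_i^2-K^2n)_+,$$
where $\mathsf s_i$ runs over the singular values of both $\Phi$ and $\Psi$. Put also $\omega(\cdot)=\min(|\cdot|,|\cdot|^2)$. Constants $C,c$ depend only on $\alpha,K,L$, and $n$ is always large.

The first lemma contains standard consequences of the Bakry--\'Emery criterion \cite{BGL}.

\begin{lem}\label{lBE}
Let $e^h\,d\mathrm{vol}$ be a probability measure on a finite product of compact connected Riemannian manifolds and bounded intervals. Suppose that $h$ is smooth and $\mathrm{Ric}-\nabla^2h\ge c>0$.
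\begin{enumerate}
\item We have $\operatorname{Var}F\le c^{-1}\E|\nabla F|^2$. If $F$ is $1$-Lipschitz, then $\PP(|F-\E F|> t)\le2e^{-ct^2/2}$.
\item Suppose that there is no interval factor. For smooth centered $F$ there is a vector field $\tau_F$, linear in $F$, such that $|\tau_F|\le c^{-1}\sup|\nabla F|$ and $\E[F\chi]=\E\langle\tau_F,\nabla\chi\rangle$ for all smooth $\chi$.
\end{enumerate}
\end{lem}

In (2) one takes $\tau_F=\int_0^\infty\nabla P_tF\,dt$, where $P_t$ is the associated diffusion semigroup.

The next lemma is the generalized Schur decomposition of the Gaussian model; see \cite{Osborn,AB,ARRS}.

\begin{lem}\label{lSchur}
For Gaussian entries there are random unitaries $U,V$ such that
$$U\Phi V=\begin{pmatrix}\operatorname{diag}(d_j)+E_1\\0\end{pmatrix},\qquad (U\Psi V)^*=\big(\operatorname{diag}(d_j')+E_2\ \ \ E_3\big).$$
Here $E_1,E_2$ are strictly upper triangular and $E_3$ is $n\times v$. Their free entries are i.i.d.\ standard complex Gaussians, independent of $(d_j,d_j')_{j\le n}$. The latter have density proportional to
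$$\prod_{j<k}|d_jd'_j-d_kd'_k|^2\prod_j|d_j|^{2v}e^{-|d_j|^2-|d'_j|^2}.$$
\end{lem}

We use two consequences. First, integrating out the angles as in \cite{Kostlan}, the unordered pairs $(|d_j|^2,|d_j'|^2)$ are distributed as the pairs $(\Gamma_{j+v},\Gamma'_j)$, where all variables are independent Gamma variables of the indicated shapes. Second, the numbers $z_j=d_jd_j'=\sqrt{mn}\,\lambda_j$ have density proportional to
\begin{equation}\label{gas}
\prod_{j<k}|z_j-z_k|^2\prod_j|z_j|^vK_v(2|z_j|),
\end{equation}
where $K_v$ is the modified Bessel function. Given $(z_j)$, the $|d_j|^2$ are independent, with densities proportional to $u^{v-1}e^{-u-|z_j|^2/u}$. Conditioning on the eigenvalues always refers to this version.

The following bound is classical, and we include its short proof.

\begin{lem}\label{lK}
For $v\ge0$ and $t>0$, we have $0\le-tK_v'(t)/K_v(t)-\sqrt{t^2+v^2}\le1$.
\end{lem}

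\begin{proof}
Let $u\in\mathbb R$ have density $e^{vu-t\cosh u}/(2K_v(t))$, and put $y=-tK_v'(t)/K_v(t)=t\E\cosh u$. Integration by parts gives $t\E\sinh u=v$ and $\E(t\sinh u-v)^2=y$. Jensen's inequality now gives $t^2+v^2\le y^2\le t^2\E\cosh^2u=t^2+v^2+y$.
\end{proof}

From now on, $W:\C^2\to\mathbb R$ is a $C^2$ function with
\begin{equation}\label{W}
W(iu)=W(u),\qquad\|\nabla^2W\|\le\eps .
\end{equation}
In particular $W$ is even and $\nabla W(0)=0$. With $\mathbf g$ a standard complex Gaussian vector in $\C^2$, define for $R\ge0$
\begin{equation}\label{phi}
\phi(R)=\inf_{A=A^*}\Big\{\log\E\exp\big(W(R^{1/2}\mathbf g)+\mathbf g^*A\mathbf g\big)-\tr A\Big\}.
\end{equation}

\begin{lem}\label{lphi}
Let $K\ge1$ and let $\eps$ be small in terms of $K$. Then $\phi$ is continuous on $\{0\le R\le2K^2\}$. It is $C^2$ on $\{1/(2K)\le R\le2K\}$, where its first two derivatives are bounded by $C\eps$. For $1/K\le R_*\le K$ and every $R\ge0$,
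\begin{equation}\label{glob}
\phi(R)\le\phi(R_*)+\phi'(R_*)(R-R_*)+C\eps\,\omega(R-R_*).
\end{equation}
If $W(u)=w(u_1)+w(u_2)$, then $\phi(R_{r,\rho})=2\big(\ell(r)-\Lambda^*_\rho(r)\big)$.
\end{lem}

\begin{proof}
Consider the expression in braces in \eqref{phi} as a function of $B=R^{1/2}$ and $A$, for $\|B\|\le2K$ and $\|A\|\le1/2$. It is within $C\eps$, in $C^2$ norm, of $W(0)-\log\det(1-A)-\tr A$. The latter is uniformly convex in $A$, with minimum at $A=0$. So there is a critical point $A(B)$ with $|A(B)|\le C\eps$, and it is the global minimizer by convexity. By the implicit function theorem, $\phi-W(0)$ is a $C^2$ function of $B$ with $C^2$ norm at most $C\eps$.

This gives the first assertions, and \eqref{glob} for $|R-R_*|\le1/(2K)$. For other $R$, use $\phi(R)\le W(0)+\frac\eps2\tr R$, which follows by taking $A=-\eps R/2$. Finally, for $W(u)=w(u_1)+w(u_2)$ and $R>0$, the substitutions $u=B\mathbf g$ and $\Theta=1+B^{-1}(A-1)B^{-1}$ give $\phi(R)=\tr R-2-\log\det R-\boldsymbol\Lambda^*(R)$.
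\end{proof}

\section{The average over one orbit}

Put $H(X)=\sum_{k,j}W(X_{kj})$ and, with Haar probability measures,
$$Z(X)=\int_{U(m)}\int_{U(n)}e^{H(UXV)}\,dV\,dU .$$
Let $X^K$ be obtained from $X$ by replacing each singular value $\mathsf s_i$ by $\min(\mathsf s_i,K\sqrt n)$. Then $\|X-X^K\|_1\le T_K(X)/(2K\sqrt n)$ and $|X-X^K|^2\le |X|^2-|X^K|^2=T_K(X)$. Consequently
\begin{equation}\label{trunc}
mn\,|R(X)-R(X^K)|\le CT_K(X).
\end{equation}

\begin{thm}\label{torb}
For each $K\ge1$ there is $\eps=\eps(\alpha,K)>0$ such that, under \eqref{W},
\begin{equation}\label{orb1}
\log Z(X)=mn\,\phi(R(X))+o(n^2)
\end{equation}
uniformly in $\|X\|\le K\sqrt n$. Moreover, uniformly in all $X$,
\begin{equation}\label{orb2}
\log Z(X)\le mn\,\phi(R(X^K))+C\eps T_K(X)+o(n^2).
\end{equation}
\end{thm}

As in the perturbative theory of unitary matrix integrals \cite{CGM}, we begin with concentration. That theory concerns traces of polynomials, whereas $H$ is an entrywise sum. We will identify the limit by a cavity argument, in the sense of spin glass theory \cite{Tal}.

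\subsection{Coordinates and concentration}

Let $\|X_0\|\le K\sqrt n$, and suppose that the first two rows and the first two columns of $X_0$ vanish. Write $X_0=0\oplus Y_0$, with $Y_0$ of size $(m-1)\times(n-1)$. For Haar $U$ and $V$, the array $UX_0V$ has the law of
\begin{equation}\label{coord}
X=\begin{pmatrix}\beta_1a^*/\sqrt n\\ 1-c_1aa^*/n\end{pmatrix}Y\begin{pmatrix}\beta_2b/\sqrt n&\ 1-c_2bb^*/n\end{pmatrix},\qquad Y=U'Y_0V',
\end{equation}
where $\beta_i=\cos\theta_i$, $c_i=1-\sin\theta_i$, and the following variables are independent:
\begin{itemize}
\item $U'$ and $V'$ are Haar on $SU(m-1)$ and $SU(n-1)$;
\item $a$ and $b$ are uniform on the spheres of radius $\sqrt n$ in $\C^{m-1}$ and $\C^{n-1}$;
\item $\theta_1,\theta_2\in(0,\pi/2)$ have densities proportional to $\sin\theta\cos^{2m-3}\theta$ and $\sin\theta\cos^{2n-3}\theta$.
\end{itemize}
To see this, take the polar decompositions of the lower right corners of $U$ and $V$, with $\sin\theta_1=|U_{11}|$ and $\sin\theta_2=|V_{11}|$. Independence follows from the invariance of Haar measure. The unitary factors may be taken special unitary because $Y_0$ has a zero row and a zero column.

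Let $\Omega$ be the space of these six variables, and let $\PP_\Omega$ be their law. Give $\Omega$ the metric $n|dU'|^2+n|dV'|^2+|da|^2+|db|^2+n|d\theta|^2$. The Ricci curvature of $SU(k)$ in the Hilbert--Schmidt metric is $k/2$ \cite[Appendix F]{AGZ}, so $\PP_\Omega$ satisfies the hypothesis of Lemma \ref{lBE} with $c=1/3$.

Each of the four factors multiplying $Y_0$ in \eqref{coord} has operator norm $1$. Along a unit speed geodesic, its first derivative has Euclidean norm at most $C/\sqrt n$, and its second derivative has trace norm at most $C/n$. Hence
\begin{equation}\label{geo}
|\dot X|\le C,\qquad\|\ddot X\|_1\le C/\sqrt n .
\end{equation}

Let $\GG\propto e^{H(X)}\PP_\Omega$. We cannot apply Lemma \ref{lBE} to $\GG$, because $\|\nabla H(X)\|$ may be much larger than $\sqrt n$. We therefore majorize $H$. For a constant $C_0$, let
$$\mathcal G=\{P:\ \|P\|\le K\sqrt n,\ \|\nabla H(P)\|\le2C_0\eps\sqrt n\},$$
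a compact set of arrays containing $0$, and define
$$\tilde H(X)=\min_{P\in\mathcal G}\Big\{H(P)+\langle\nabla H(P),X-P\rangle+\frac\eps2|X-P|^2\Big\}.$$
By \eqref{W}, $\tilde H\ge H$, with equality on $\mathcal G$. Expanding the square gives
\begin{equation}\label{env}
\tilde H(X)=\frac\eps2|X|^2+\min_{P\in\mathcal G}\{\langle B_P,X\rangle+e_P\},\qquad\|B_P\|\le(K+2C_0)\eps\sqrt n,
\end{equation}
with real constants $e_P$. Let $\tilde\GG\propto e^{\tilde H(X)}\PP_\Omega$.

Under both $\GG$ and $\tilde\GG$, the law of $X$ is invariant under permutations of rows, permutations of columns, and multiplication by $i$. For $\varphi:\C^2\to\mathbb R$, let $\bar\varphi$ be the common $\tilde\GG$-mean of the variables $\varphi(X_{kj})$, and let $N^\varphi(X)$ be the matrix $(\varphi(X_{kj})-\bar\varphi)$. Note that $\bar\varphi=0$ for odd $\varphi$.

\begin{lem}\label{lconc}
There is $C_0=C_0(\alpha,K)$ such that the following holds for $\eps$ small in terms of $\alpha$ and $K$.
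\begin{enumerate}
\item For $1$-Lipschitz $F$ on $\Omega$, we have $\tilde\GG(|F-\E_{\tilde\GG}F|>t)\le2e^{-t^2/8}$.
\item For Lipschitz $\varphi$, we have $\tilde\GG\big(\|N^\varphi(X)\|>C_0\operatorname{Lip}(\varphi)\sqrt n\big)\le e^{-n}$.
\item We have $\int e^{\tilde H}d\PP_\Omega\le2Z(X_0)$, and hence $\GG\le2\tilde\GG$.
\end{enumerate}
\end{lem}

\begin{proof}
The norm $|X|$ is constant on $\Omega$. By \eqref{geo}, each function under the minimum in \eqref{env} has Hessian at most $C(K+2C_0)\eps$, which is at most $1/12$ for small $\eps$. If $h_1,\dots,h_k$ satisfy this bound, so does $-t^{-1}\log\sum_ie^{-th_i}$ for $t>0$. Such functions approximate the minimum uniformly, so Lemma \ref{lBE} gives (1).

The bound in (1) does not involve $C_0$. For real unit vectors $e,e'$, the function $e^TN^\varphi(X)e'$ is centered and $C\operatorname{Lip}(\varphi)$-Lipschitz. A union bound over $1/4$-nets of sizes $9^m$ and $9^n$ gives (2) for a suitable $C_0(\alpha,K)$. We fix this $C_0$ first, and then $\eps$.

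The first partial derivatives of $W$ are odd and $\eps$-Lipschitz. So (2) gives $\tilde\GG(X\in\mathcal G)\ge1-4e^{-n}$. Since $\tilde H=H$ on $\mathcal G$ and $\tilde H\ge H$, (3) follows.
\end{proof}

We label the first row and column of \eqref{coord} by $0$. The next lemma describes a single entry, and is proved in the Appendix.

\begin{lem}\label{lcav}
Let $\eps$ be small in terms of $\alpha$ and $K$. Suppose also that $W$ is smooth, with bounded derivatives of each order at least $2$. For any sequence of arrays $X_0$ as above, every weak limit point of the law of $X_{00}$ under $\GG$ has a density proportional to $e^{W+\Pi_0}$ on a real linear subspace of $\C^2$, where $\Pi_0$ is a real polynomial of degree at most $2$.
\end{lem}

\subsection{Proof of Theorem \ref{torb}}

We start with three reductions for \eqref{orb1}. Convolving $W$ with a radial mollifier of radius $\delta$ preserves \eqref{W} and changes $W$ by at most $\eps\delta^2$. So we may assume the smoothness required in Lemma \ref{lcav}. Next, setting two rows and two columns to zero moves $X$ by $O(\sqrt n)$. Since $|\nabla H(X)|\le\eps|X|=O(n)$, this changes $\log Z$ by $O(n^{3/2})$, and it changes $R$ by $o(1)$. Finally, by compactness and the continuity of $\phi$, it suffices to treat a sequence $X_0$ with $R(X_0)\to R$.

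Let $\GG_t$ and $\phi_t$ correspond to $tW$, for $0\le t\le1$. The entries of $X$ are identically distributed under $\GG_t$, so
\begin{equation}\label{interp}
\frac1{mn}\log Z(X_0)=\int_0^1\E_{\GG_t}W(X_{00})\,dt,\qquad\E_{\GG_t}X_{00}X_{00}^*=R(X_0).
\end{equation}
By Lemma \ref{lconc}, $X_{00}$ is uniformly sub-Gaussian. So any limit point $\mathsf P_t$ of its law has second moment matrix $R$, and it is invariant under multiplication by $i$. It follows that the subspace in Lemma \ref{lcav} is the range of $R$, and that on this subspace $\Pi_0$ is a constant plus a Hermitian form.

Hence there is a Hermitian $A_t$, vanishing on $\ker R$, with the following property. If the law of $\mathbf g$ is reweighted by $\exp(tW(R^{1/2}\mathbf g)+\mathbf g^*A_t\mathbf g)$, then $R^{1/2}\mathbf g$ has law $\mathsf P_t$ and $\E\mathbf g\mathbf g^*=1$. Let $F(t,A)$ be the expression in braces in \eqref{phi} for $tW$. Jensen's inequality under the reweighted law gives
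$$F(t',A)\ge F(t,A_t)+(t'-t)\,\mathsf P_t(W),$$
and the inequality is strict if $t'=t$ and $A\ne A_t$.

Thus $A_t$ is the unique minimizer, and $\mathsf P_t$ does not depend on the subsequence. Moreover $\mathsf P_t(W)$ is a subgradient of $t\mapsto\phi_t(R)$ at every $t$. Since $\phi_0=0$, dominated convergence in \eqref{interp} proves \eqref{orb1}.

For \eqref{orb2}, let $X_0$ be $X^K$ with two rows and two columns set to zero. By \eqref{env}, for all $U$ and $V$,
\begin{align*}
H(UXV)\le\tilde H(UXV)&\le\tilde H(UX_0V)+\frac\eps2\big(|X|^2-|X_0|^2\big)+C\eps\sqrt n\,\|X-X_0\|_1\\
&\le\tilde H(UX_0V)+C\eps T_K(X)+O(n).
\end{align*}
Now integrate, and apply Lemma \ref{lconc}(3) and \eqref{orb1}. \qed

\section{Proofs of the main theorems}

Take $W(u)=w(u_1)+w(u_2)$. Let $\PP_\sigma$ be the law of $X$ for Gaussian entries of variance $\sigma$. We treat three cases together, corresponding to Theorems \ref{tmax}, \ref{tmin} and \ref{tdens}:
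\begin{enumerate}
\item[(a)] $p(y)=\PP_1(\max_j|\lambda_j|\le y)$ and $G(y)=-(1-\kappa(y))_+^2$, with $\rho=0$ and $L=1$;
\item[(b)] $p(y)=\PP_1(\min_j|\lambda_j|\ge y)$ and $G(y)=\kappa(y)^2-(\kappa(y)-1)_+^2$, with $\rho=0$;
\item[(c)] $p(y)=y^{2n}q_n(y\boldsymbol\lambda)$ and $G(y)=\int(2\kappa(y|z|)-1)\,d\mu$, with $x=1$.
\end{enumerate}
By scaling, the probability or density of interest equals $p(x/\sigma)$ under $\PP_\sigma$. Let $p^\xi$ be its value for the entry law $\xi$. In all three cases,
\begin{equation}\label{ratio}
\lim_{n\to\infty}\frac1{n^2}\log\frac{p(y')}{p(y)}=-\int_y^{y'}G(t)\frac{dt}t .
\end{equation}
In (a) and (b) this is \eqref{MW}. In (c), formula \eqref{gas} and Lemma \ref{lK} give, locally uniformly in $y$,
$$y(\log p)'(y)=n^2+\sum_j\Big(v-\sqrt{v^2+4mny^2|\lambda_j|^2}\Big)+O(n)=-n^2G(y)+o(n^2).$$
Since $y\kappa'=\kappa+\alpha\kappa/(2\kappa+\alpha)\le\kappa+\alpha/2$, we also have in each case
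\begin{equation}\label{G}
G\ge-1,\qquad0\le yG'(y)\le G(y)+\gamma .
\end{equation}

Let $\QQ_y$ be $\PP_1$ conditioned on the event defining $p(y)$. In case (c), we condition on the eigenvalues being $y\boldsymbol\lambda$.

\begin{lem}\label{lQ}
There are $K,c>0$, depending only on $\alpha$ and $L$, such that the following holds. Fix $0<y\le2x$ and put $s=1+G(y)/(2\gamma)$. Then $\QQ_y(\|X\|\le K\sqrt n)\to1$, and
$$\log\E_{\QQ_y}e^{cT_K(X)}=o(n^2),\qquad\log\E_{\QQ_y}e^{cn^2\omega(R(X)-R_{s,y\rho})}=o(n^2).$$
\end{lem}

\begin{proof}
Use Lemma \ref{lSchur}, and put $\Sigma_j=|d_j|^2+|d_j'|^2$. Under $\QQ_y$, up to their order, these variables are independent. They satisfy
\begin{equation}\label{Sig}
\E_{\QQ_y} e^{\Sigma_j/2}\le e^{C_1n},\qquad C_1=C_1(\alpha,L).
\end{equation}
Indeed, in (a) and (b) each pair $(\Gamma_{j+v},\Gamma_j')$ is conditioned separately, and the unconditional expectation is $2^{2j+v}$. In (a) the conditioning event is decreasing, so Harris' inequality applies. In (b) its probability is at least $e^{-2y\sqrt{mn}}$. In (c) the expectation is $K_v(|z_j|)/K_v(2|z_j|)$, and Lemma \ref{lK} applies.

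Let $D$ be the Euclidean distance from the Gaussian part $(E_1,E_2,E_3)$ of $UXV$ to the set $\{\|\cdot\|\le K\sqrt n/4\}$. For large $K$, we have $D=0$ with probability tending to one, so $\E e^{D^2/4}\le C$ by Gaussian concentration. Also,
$$T_K(X)\le4\sum_i(\mathsf s_i-K\sqrt n/2)_+^2\le8D^2+8\sum_j\Sigma_j1_{\{\Sigma_j>K^2n/16\}},$$
because the middle sum is the squared distance from $X$ to $\{\|\cdot\|\le K\sqrt n/2\}$. If $K^2>64(C_1+1)$, the first two assertions follow from \eqref{Sig}, with $c=1/32$.

For the last assertion, it suffices to show that each real coordinate $\Delta$ of $R(X)-R_{s,y\rho}$ satisfies
\begin{equation}\label{Lap}
\log\E_{\QQ_y}e^{tmn\Delta}\le Ct^2n^2+o(n^2)\quad\text{uniformly in }|t|\le t_0(\alpha,L).
\end{equation}
Chernoff's bound then gives $\QQ_y(|\Delta|>u)\le e^{-c'n^2\omega(u)+o(n^2)}$ uniformly in $u$, and H\"older's inequality combines the four coordinates.

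For the diagonal coordinates, changing the variance of $\Phi$ gives
$$\E_{\QQ_y}e^{t|\Phi|^2}=(1-t)^{-mn}\,p(y\sqrt{1-t})/p(y),$$
and likewise for $\Psi$. By \eqref{ratio} and \eqref{G}, $n^{-2}$ times the logarithm converges to a function that is at most $\gamma st+Ct^2$ for $|t|\le1/2$. The convergence is uniform by convexity, which proves \eqref{Lap}.

The off-diagonal entry is $R_{12}=\sum_jz_j/(mn)$. In case (c) it is deterministic and tends to $y\rho$. In cases (a) and (b), let $h_k$ be the integral of $|z|^{2k+v}K_v(2|z|)$ over the allowed region. For $0\le k<n$, the ratio $h_{k+l}/h_k$ is the conditional $l$-th moment of $\Gamma_{k+1+v}\Gamma'_{k+1}$. So it is at most $(C_1n+2l)^{2l}$ by \eqref{Sig}.

Expand $e^{t\sum z_j}=\sum_{\mathbf k}t^{|\mathbf k|}s_{\mathbf k}(z)/\mathsf H_{\mathbf k}$. Here $\mathbf k$ runs over partitions with at most $n$ parts, $s_{\mathbf k}$ is the Schur polynomial, and $\mathsf H_{\mathbf k}$ is the product of the hook lengths. Schur polynomials are orthogonal under \eqref{gas} restricted to a radial region. Hence, for complex $t$,
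$$\E_{\QQ_y}\big|e^{t\sum z_j}\big|^2=\sum_{\mathbf k}\frac{|t|^{2|\mathbf k|}}{\mathsf H_{\mathbf k}^2}\prod_{j=1}^n\frac{h_{n-j+k_j}}{h_{n-j}}.$$
The hook-content formula gives $\mathsf H_{\mathbf k}s_{\mathbf k}(1^{2n})=\prod_j\prod_{i\le k_j}(2n+i-j)\ge\prod_j((n+k_j)/e)^{k_j}$. By Cauchy's identity, for small $|t|$ the sum is at most
$$\sum_{\mathbf k}(C|t|)^{2|\mathbf k|}s_{\mathbf k}(1^{2n})^2\le(1-C^2|t|^2)^{-4n^2}.$$
This proves \eqref{Lap} for the remaining two coordinates.
\end{proof}

\subsection{Proof of Theorems \ref{tmax}, \ref{tmin} and \ref{tdens}}

We first choose a Gaussian model that absorbs the linear part of $\phi$. Put
$$\psi(r)=\tfrac12\phi(R_{r,\rho})=\ell(r)-\Lambda_\rho^*(r).$$
For $\sigma\in[1/2,2]$, define
\begin{equation}\label{par}
y=x/\sigma,\qquad s=1+G(y)/(2\gamma),\qquad r=\sigma s .
\end{equation}
Then $r-|\rho|\ge\sigma/2$. In (a) and (b) this follows from $G\ge-1$, and in (c) from $\sqrt\gamma\,t\le\kappa(t)+\alpha/2$. Also $r$ is bounded in terms of $\alpha$ and $L$. We enlarge the constant $K$ of Lemma \ref{lQ} so that $R_*:=R_{r,\rho}$ satisfies $1/K\le R_*\le K$, and then take $\eps$ small. Since $|\psi'(r)|\le C\eps$, the intermediate value theorem provides $\sigma\in[1/2,2]$ with
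\begin{equation}\label{fix}
1/\sigma=1-\psi'(r).
\end{equation}
We fix this $\sigma$ and the corresponding $y,s,r$.

The law of $X$ is $e^H\PP_1$. Both $\PP_1$ and the eigenvalues are invariant under $X\mapsto UXV$, so we may replace $e^H$ by $Z$. In case (c) this specifies the version $q_n^\xi=q_n\E_1[Z\mid\boldsymbol\lambda]$. Put
$$\Xi(X)=\log Z(X)-mn\big(2\psi(r)+\psi'(r)(\tr R(X)-2r)\big).$$
By \eqref{fix}, $e^{mn\psi'(r)\tr R(X)}\PP_1=\sigma^{2mn}\PP_\sigma$. This gives the exact identity
\begin{equation}\label{exact}
p^\xi=\exp\big\{2mn(\psi(r)-r\psi'(r)+\log\sigma)\big\}\;p(y)\;\E_{\QQ_y}e^{\Xi(\sqrt\sigma X)}.
\end{equation}

We show that the last factor is $e^{o(n^2)}$. The function $W$ is invariant under exchanging its two variables and under conjugating both. Hence both diagonal partial derivatives of $\phi$ at $R_*$ equal $\psi'(r)$. In (a) and (b) the off-diagonal derivatives vanish, because $w$ is even. In (c) they multiply $R_{12}(\sqrt\sigma X)-\rho$, which is deterministic and $o(1)$.

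Apply \eqref{orb2} with $2K$ in place of $K$, and then \eqref{glob}. The right side of \eqref{glob} is $C\eps$-Lipschitz in $R$, so \eqref{trunc} removes the truncation. We obtain, $\QQ_y$-almost surely,
$$\Xi(\sqrt\sigma X)\le C\eps\big(n^2\omega(R(X)-R_{s,y\rho})+T_K(X)\big)+o(n^2).$$
For small $\eps$, Lemma \ref{lQ} and the Cauchy--Schwarz inequality give the upper bound. The same lemma shows that $R(\sqrt\sigma X)\to R_*$ in probability, and that $\|\sqrt\sigma X\|\le2K\sqrt n$ with probability tending to one. So $n^{-2}\Xi(\sqrt\sigma X)\to0$ in probability by \eqref{orb1}, which gives the lower bound.

Define
$$\mathcal H(r',s')=\int_x^{xs'/r'}G(t)\frac{dt}t+2\gamma\big(\Lambda^*_\rho(r')-\ell(s')\big).$$
We have $r\psi'(r)=r-s$ and $\sigma=r/s$. Therefore \eqref{exact} and \eqref{ratio} give
$$\lim_{n\to\infty}\frac1{n^2}\log\frac{p^\xi}{p(x)}=-\mathcal H(r,s).$$

It remains to check that $(r,s)$ is a global saddle point. With $y'=xs'/r$,
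$$s'\,\partial_{s'}\mathcal H(r,s')=y'\Big(\frac{2\gamma+G(y')}{y'}-\frac{2\gamma r}x\Big).$$
The bracket vanishes at $s'=s$, and it is decreasing by \eqref{G}. Hence $s$ maximizes $\mathcal H(r,\cdot)$. Next, for $r'>|\rho|$, the monotonicity of $G$ and \eqref{glob} give
\begin{align*}
\frac{\mathcal H(r',s)-\mathcal H(r,s)}{2\gamma}&\ge-(s-1)\log\frac{r'}r+\ell(r')-\ell(r)-\psi(r')+\psi(r)\\
&\ge s\,\ell(r'/r)-C\eps\,\omega(r'-r).
\end{align*}
This is nonnegative for small $\eps$, since $\ell(t)\ge c\,\omega(t-1)$. Thus $\mathcal H(r,s)=\inf_{r'}\sup_{s'}\mathcal H(r',s')$. This proves Theorem \ref{tdens} and, together with \eqref{MW}, Theorems \ref{tmax} and \ref{tmin}. \qed

\subsection{Proof of Theorem \ref{tinv}}

We are in case (a) or (b). Let $\mathcal R$ be the rate for $\xi$, and $\mathcal R_0$ the Gaussian rate. On $[1/K,K]$ we have $(\Lambda^*)''=\ell''-\psi''\ge c$, and $(\Lambda^*)'(1)=\psi'(1)=0$. Put $g=G(y)$ and $\theta=(\Lambda^*)'(r)$. By \eqref{par} and \eqref{fix},
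\begin{equation}\label{rel}
g=2\gamma(s-1)=2\gamma r\theta,\qquad y=xs/r,\qquad\mathcal R(x)=\mathcal R_0(y)+2\gamma\big(\Lambda^*(r)-\ell(s)\big).
\end{equation}

(1) Only necessity needs proof. Choosing $rx'/x$ in the infimum that defines $\mathcal R(x')$ gives
$$\mathcal R(x')\le\mathcal R(x)+2\gamma\big(\Lambda^*(rx'/x)-\Lambda^*(r)\big).$$
Hence $x\mathcal R'(x)=g$ wherever the monotone function $\mathcal R$ is differentiable. If $g=0$, then $r=s=1$ and $G(x)=0$, which is impossible in the stated range of $x$.

The function $G$ is injective where it does not vanish. So $x$, $\mathcal R(x)$ and $\mathcal R'(x)$ determine $y,s,r,\theta$ and $\Lambda^*(r)$ through \eqref{rel}. They therefore determine $\Lambda(\theta)=r\theta-\Lambda^*(r)$. Conversely $\theta$ determines $r,g,s,y$ and $x$, so distinct $x$ give distinct $\theta$. Thus, if two rates agree on an interval, the two functions $\Lambda$ are finite and equal at uncountably many points. By analyticity and uniqueness of Laplace transforms, the laws of $|\xi|^2$ and $|\tilde\xi|^2$ agree.

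(2) We have $|r-1|\le C|g|$ and $|\log(y/x)|=|\log(1-\psi'(r))|\le C\eps|g|$. By \eqref{G}, it follows that $|g-G(x)|\le C\eps|g|$. Hence $|g|\le2|G(x)|\to0$ in either limit. In both limits $tG'(t)\to0$ as well, so $G(t)=g(1+o(1))$ for $t$ between $x$ and $y$.

Let $\mathsf v=\operatorname{Var}|\xi|^2=1/(\Lambda^*)''(1)$. Then $s-1=g/(2\gamma)$ and $r-1=(\mathsf v+o(1))g/(2\gamma)$. By \eqref{rel},
$$\mathcal R(x)-\mathcal R_0(x)=\frac{(1-\mathsf v)g^2}{2\gamma}+\frac{\mathsf vg^2}{4\gamma}-\frac{g^2}{4\gamma}+o(g^2)=\frac{1-\mathsf v+o(1)}{4\gamma}\,G(x)^2 .$$
Since $1-\mathsf v=2-\E|\xi|^4$, the theorem follows. \qed

\section{Appendix}

We prove Lemma \ref{lcav}. In this section $O(\cdot)$ may depend on the higher derivatives of $W$. The constants $C$, and hence the required smallness of $\eps$, do not.

Call a law of $(a,b)$, on the product of the two spheres, \emph{regular} if its density is $e^h$, where $h$ is smooth, even in $a$, even in $b$, and $\nabla^2h\le1/2$. Lemma \ref{lBE} applies to such laws with $c=1/2$. A \emph{bilinear statistic} is a function
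$$S=n^{-1/2}\langle u(a),\tilde u(b)\rangle,$$
where $u,\tilde u$ are smooth, odd, $O(1)$-Lipschitz maps into a Euclidean space. Oddness gives $|u|,|\tilde u|=O(\sqrt n)$. So $S$ is $O(1)$-Lipschitz, and it is centered under every regular law.

The link between Poincar\'e inequalities and Gaussian limits of inner products of independent vectors appears in \cite{JLV}. We need a joint version, with a Hessian condition in the spirit of \cite{Chat}.

\begin{lem}\label{lCLT}
Let $(a,b)$ have a regular product law, and let $S=(S_1,\dots,S_k)$ be bilinear statistics, with $k$ fixed. Let $J$ be smooth, centered and even in $a$, with $\E|\nabla J|^2=O(1)$ and $\E\|\nabla_a\nabla_bJ\|^2\to0$. In every weak limit point of $(S,J)$, the vector $S$ is centered Gaussian with covariance $\lim\E S_iS_l$, and it is independent of $J$.
\end{lem}

\begin{proof}
By Lemma \ref{lBE}(2), there are linear maps $\tau_i(b)$ of norm $O(1)$ such that $\E_b[\langle e,\tilde u_i\rangle f]=\E_b\langle\tau_ie,\nabla f\rangle$ for every fixed vector $e$. Let $\chi=\chi(S,J)$ be a bounded test function with bounded derivatives. Taking $e=u_i(a)$ gives
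$$\E[S_i\chi]=\sum_l\E[D_{il}\,\partial_l\chi]+\E[D_i\,\partial_J\chi],$$
where $D_{il}=n^{-1/2}\langle\tau_iu_i,\nabla_bS_l\rangle$ and $D_i=n^{-1/2}\langle\tau_iu_i,\nabla_bJ\rangle$.

The function $D_i$ is odd in $a$, and $|\nabla_aD_i|=O(n^{-1/2}|\nabla J|+\|\nabla_a\nabla_bJ\|)$. So $\E D_i^2\to0$ by the Poincar\'e inequality in $a$. The function $D_{il}$ is $O(n^{-1/2})$-Lipschitz in $a$, so we may replace it by $\bar D_{il}(b)=\E_aD_{il}$.

For smooth $f=f(b)$, the same integration by parts gives
$$\E[S_iS_lf]=\E[\bar D_{il}f]+n^{-1/2}\,\E\big\langle\tau_i\E_a[S_lu_i],\nabla f\big\rangle .$$
By the Poincar\'e inequality, the matrix $\E[u_iu_l^T]$ has operator norm $O(1)$. Hence $|\E_a[S_lu_i]|=O(1)$, and $\E_a[S_iS_l]$ is $O(n^{-1/2})$-Lipschitz in $b$. It follows that
$$\E[\bar D_{il}f]=\E[S_iS_l]\,\E f+O\big(n^{-1/2}(\sup|f|+\E|\nabla f|)\big).$$
With $f=\E_a\partial_l\chi$, we conclude that $\E[S_i\chi]=\sum_l\E[S_iS_l]\,\E\partial_l\chi+o(1)$.

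Take $\chi=e^{i\langle t,S\rangle+it'J}$. The limiting characteristic function then solves a linear differential equation in $t$. Its solution is $\exp(-\frac12\sum_{i,l}t_it_l\lim\E S_iS_l)$ times its value at $t=0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lcav}]
\emph{Step 1: conditioning.}
Let $\eta=(U',V',\theta_1,\theta_2)$. Write $X_\eta(a,b)$ for \eqref{coord}, allowing also $a=0$ or $b=0$. Let $\GG_\eta$ be the conditional law of $(a,b)$ under $\GG$.

For fixed $\eta$, all the arrays $X_\eta(a,b)$ lie within Euclidean distance $C\sqrt n$ of one another. So, by Lemma \ref{lconc}, with $\GG$-probability tending to one,
\begin{equation}\label{good}
\|N^\varphi(X_\eta(a,b))\|\le C\operatorname{Lip}(\varphi)\sqrt n
\end{equation}
for all $a,b$ and all partial derivatives $\varphi$ of $W$ of orders $1$ to $4$. Call such $\eta$ \emph{good}.

Within bounded distance of a good point we have $\|\nabla H(X_\eta(a,b))\|\le C\eps\sqrt n$. There, by \eqref{geo}, the Hessians on $\Omega$ of $H(X_\eta(a,b))$ and of
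$$h_\eta(a,b):=H(X_\eta(a,0))+H(X_\eta(0,b))$$
have norm at most $C\eps$. Changing the sign of $a$ or $b$ only changes the sign of row $0$ or column $0$. Hence $\GG_\eta$ is regular, and so is the product law with density proportional to $e^{h_\eta}$.

We will prove the following claim.

\smallskip\noindent
\emph{Claim. Let $\eta^0$ be a sequence of good points. After passing to a subsequence, there is a law $\mathsf P$ of the form stated in the lemma with the following property. For every sequence of good $\eta$ at bounded distance from $\eta^0$, the law of $X_{00}$ under $\GG_\eta$ converges to $\mathsf P$.}
\smallskip

Fix such $\eta^0$ and $\eta$, and let $\nu$ be the product law with density proportional to $e^{h_{\eta^0}}$.

\smallskip
\emph{Step 2: the interaction of $a$ and $b$.}
Put $p=a^*Y/\sqrt n$, $q=Yb/\sqrt n$ and $z=a^*Yb/n$. Their entries lie in $\C^2$. For $k,j\ge1$,
\begin{gather*}
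X_{00}=\beta_1\beta_2z,\qquad X_{0j}=\beta_1\Big(p_j-\frac{c_2z\bar b_j}{\sqrt n}\Big),\qquad X_{k0}=\beta_2\Big(q_k-\frac{c_1za_k}{\sqrt n}\Big),\\
X_{kj}=Y_{kj}-\frac{c_1a_kp_j}{\sqrt n}-\frac{c_2q_k\bar b_j}{\sqrt n}+\frac{c_1c_2za_k\bar b_j}n .
\end{gather*}
From here on, each occurrence of $a_k,q_k,b_j,p_j$ or $z$ in a monomial stands for one of its real coordinates. The coordinates of $z$ and $X_{00}$ are bilinear statistics. So are $n^{-1/2}\sum_ka_kq_k$ and $n^{-1/2}\sum_jp_jb_j$.

Under any regular law, all coordinates of $a,b,p,q,z$ are centered and uniformly sub-Gaussian. Let $\mathsf L$ be one plus their largest absolute value. Each moment of $\mathsf L$ is at most a power of $\log n$.

Write $N_{kj}=\varphi(Y_{kj})-\bar\varphi$, so that $\|N\|=O(\sqrt n)$ by \eqref{good}. Let $M_k$ denote a monomial in $(a_k,q_k)$, possibly multiplied by a second derivative of $W$ at $\beta_2q_k$. Define $M_j'$ in the same way from $(b_j,p_j)$ and $\beta_1p_j$. We call the quantities
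$$\frac1n\sum_kM_k,\qquad\frac1n\sum_jM_j',\qquad n^{-3/2}\sum_{k,j}M_kN_{kj}M_j'$$
\emph{averages}. Under any regular law they are bounded in $L^2$. Their gradients are $O(n^{-1/2}\mathsf L^C)$, so their variances tend to zero.

We expand $H(X_\eta(a,b))-h_\eta(a,b)+H(X_\eta(0,0))$. The corner contributes $W(X_{00})-W(0)$. Row $0$ contributes $\sum_j\big(W(X_{0j})-W(\beta_1p_j)\big)$. Its first order terms are bounded multiples of
$$z\cdot n^{-1/2}\sum_j\partial W(\beta_1p_j)\,b_j .$$
This is a product of two bilinear statistics, because $\partial W$ is odd and Lipschitz. The second order terms are $z^2$ times an average, and the remainder is $O(n^{-1/2}\mathsf L^C)$. Column $0$ is handled in the same way.

For $k,j\ge1$, expand $W$ at $Y_{kj}$ to fourth order. The total remainder is $O(n^{-1/2}\mathsf L^C)$. Consider a term with $i$, $i'$ and $l$ factors from the three increments of $X_{kj}$. It cancels unless $l\ge1$ or $ii'\ge1$. Otherwise its sum over $k,j$ is a bounded multiple of
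$$n^{-e/2}z^l\sum_{k,j}M_k\,(\bar\varphi+N_{kj})\,M_j',\qquad M_k=a_k^{i+l}q_k^{i'},\quad M_j'=p_j^ib_j^{i'+l},$$
where $e=i+i'+2l$ and $\varphi$ is a derivative of order $i+i'+l$. Recall that $\bar\varphi=0$ if this order is odd. There are five cases.
\begin{itemize}
\item If $e\ge5$, the term is $O(n^{-1/2}\mathsf L^C)$.
\item If $e=4$, then $l\le2$. The $N$ part is $n^{-1/2}z^l$ times an average. The $\bar\varphi$ part is $z^l$ times two averages.
\item If $e=3$, then $l\le1$. The $N$ part is $z^l$ times an average. The $\bar\varphi$ part vanishes unless $l=i+i'=1$, and it is then $z$ times an average times a bilinear statistic.
\item If $e=2$ and $l=1$, the term is $z$ times the bilinear statistic $n^{-1}\sum a_kN_{kj}b_j$.
\item If $e=2$ and $i=i'=1$, the $\bar\varphi$ part is a product of two bilinear statistics. The $N$ part is
\begin{equation}\label{quart}
\frac1n\sum_{k,j}N_{kj}\,a_kq_k\,p_jb_j,\qquad|N_{kj}|\le2\eps .
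\end{equation}
\end{itemize}

Let $J_0$ be the total contribution of the terms \eqref{quart}. Their number and their coefficients are bounded by absolute constants. Let $S$ list all bilinear statistics met above, including the coordinates of $X_{00}$. Replace each average by its $\nu$-mean. We obtain
\begin{equation}\label{dec}
\frac{d\GG_\eta}{d\nu}\propto\exp\big(W(X_{00})+\Pi(S)+\mathcal E+J\big).
\end{equation}
Here $\Pi$ has degree at most $2$ and $O(1)$ coefficients, and $J$ is $J_0+h_\eta-h_{\eta^0}$ centered under $\nu$. The error $\mathcal E$ tends to zero in $\nu$-probability, and it is tight under every sequence of regular laws.

\smallskip
\emph{Step 3: the term $J$.}
The function $J$ is even in $a$ and in $b$. As a four-linear form in $(a,q,p,b)$, \eqref{quart} has norm at most $2\eps/n$. Together with Step 1, this gives $\|\nabla^2J\|\le C\eps$ on the spheres. So the laws $\nu_t\propto e^{tJ}\nu$ are regular for $0\le t\le2$.

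Put $f_k=\sum_jN_{kj}p_jb_j$ and $f_j'=\sum_kN_{kj}a_kq_k$. These are odd in $a$ and $C\sqrt n$-Lipschitz, so they are sub-Gaussian at scale $\sqrt n$ under any regular law. The partial derivatives of \eqref{quart} are $q_kf_k/n$, $a_kf_k/n$, $b_jf_j'/n$ and $p_jf_j'/n$. Hence $\E|\nabla J_0|^2=O(1)$ under any regular law.

Up to bounded linear maps, the mixed Hessian $\nabla_a\nabla_bJ_0$ is a sum of the matrices
$$\frac{\operatorname{diag}(f)}n,\qquad\frac{\operatorname{diag}(f')}n,\qquad\frac{\operatorname{diag}(q)N\operatorname{diag}(p)}n,\qquad\frac{\operatorname{diag}(b)N^T\operatorname{diag}(a)}n .$$
Their operator norms are $O(n^{-1/2}\log^Cn)$ in $L^2$. The function $h_\eta-h_{\eta^0}$ has zero mixed Hessian in $(a,b)$. Its gradient is $O(1)$, by the Hessian bound on $\Omega$ from Step 1. Thus $J$ satisfies the hypotheses of Lemma \ref{lCLT} under $\nu$.

The same bounds give $\frac{d^2}{dt^2}\log\E_\nu e^{tJ}=\operatorname{Var}_{\nu_t}J=O(1)$ for $0\le t\le2$. So $d\nu_1/d\nu$ is bounded in $L^2(\nu)$.

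Put $F=W(X_{00})+\Pi(S)+\mathcal E$. It is tight under both $\nu_1$ and $\GG_\eta\propto e^F\nu_1$. In particular $\E_{\nu_1}e^F$ is bounded below. For every event $A$ and every $t>0$, we get
$$\GG_\eta(A)\le\GG_\eta(F>t)+O(e^t)\,\nu(A)^{1/2}.$$
Consequently, under $\GG_\eta$ too, $(S,J)$ is tight and $\mathcal E\to0$ in probability.

\smallskip
\emph{Step 4: proof of the claim.}
On passing from $\eta^0$ to $\eta$, the arrays $Y,N$ and the vectors $p,q$ change by $O(1)$ in Euclidean norm, while $\beta_i,c_i$ change by $O(n^{-1/2})$. So each average changes by $o(1)$ in $L^1(\nu)$. The maps $u,\tilde u$ defining a bilinear statistic change by $O(1)$ in norm. By the independence of $a$ and $b$ and the Poincar\'e inequality, the statistic then changes by $O(n^{-1/2})$ in $L^2(\nu)$.

Choose a subsequence along which, for $\eta=\eta^0$, the coefficients of $\Pi$ and the $\nu$-covariance of $S$ converge. By the previous paragraph, they have the same limits for every admissible $\eta$.

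Take a further subsequence along which $(S,J)$ converges in law under both $\nu$ and $\GG_\eta$. Test \eqref{dec} against compactly supported continuous functions of $(S,J,\mathcal E)$. This shows that the limit under $\GG_\eta$ is proportional to $e^{W(X_{00})+\Pi(S)+J}$ times the limit under $\nu$. By Lemma \ref{lCLT}, the variable $J$ factors out. So the limit law of $S$ under $\GG_\eta$ is proportional to $e^{W(X_{00})+\Pi(S)}$ times a centered Gaussian law. It depends neither on $\eta$ nor on the further subsequence.

The Gaussian law has a density $e^{\text{quadratic}}$ on a linear subspace. We integrate over the fibers of the projection of this subspace onto the coordinates of $X_{00}$. The total mass is finite, so these are convergent Gaussian integrals. The result is $e^{W+\Pi_0}$ on a linear subspace of $\C^2$, which proves the claim.

\smallskip
\emph{Step 5: removing the conditioning.}
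Let $\chi$ be bounded and continuous, and put $m_\chi(\eta)=\E_{\GG_\eta}\chi(X_{00})$. Suppose that $\operatorname{Var}_\GG m_\chi$ does not tend to zero. Then, along a subsequence, there are $\delta>0$ and two sets of good points, each of $\GG$-probability at least $\delta$, on which the values of $m_\chi$ differ by at least $\delta$. By parts (1) and (3) of Lemma \ref{lconc}, these sets are at bounded distance from each other. This contradicts the claim.

Hence $m_\chi(\eta)-\E_\GG\chi(X_{00})\to0$ in probability. By a diagonal argument, we can choose good points $\eta^0$ at which this difference tends to zero for every $\chi$ in a countable convergence-determining family. The claim, applied to $\eta^0$, now proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ARRS} K. Adhikari, N. K. Reddy, T. R. Reddy and K. Saha, Determinantal point processes in the plane from products of random matrices, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{52} (2016), 16--46.

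\bibitem{AB} G. Akemann and Z. Burda, Universal microscopic correlation functions for products of independent Ginibre matrices, \emph{J. Phys. A} \textbf{45} (2012), 465201.

\bibitem{APS} G. Akemann, M. J. Phillips and L. Shifrin, Gap probabilities in non-Hermitian random matrix theory, \emph{J. Math. Phys.} \textbf{50} (2009), 063504.

\bibitem{AGZ} G. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BC} C. Bordenave and P. Caputo, A large deviation principle for Wigner matrices without Gaussian tails, \emph{Ann. Probab.} \textbf{42} (2014), 2454--2496.

\bibitem{CJQ} S. Chang, T. Jiang and Y. Qi, Eigenvalues of large chiral non-Hermitian random matrices, \emph{J. Math. Phys.} \textbf{61} (2020), 013508.

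\bibitem{Charlier} C. Charlier, Hole probabilities and balayage of measures for planar Coulomb gases, arXiv:2311.15285.

\bibitem{Chat} S. Chatterjee, Fluctuations of eigenvalues and second order Poincar\'e inequalities, \emph{Probab. Theory Related Fields} \textbf{143} (2009), 1--40.

\bibitem{CGM} B. Collins, A. Guionnet and E. Maurel-Segala, Asymptotics of unitary and orthogonal matrix integrals, \emph{Adv. Math.} \textbf{222} (2009), 172--215.

\bibitem{CKPR} L. F. Cugliandolo, J. Kurchan, G. Parisi and F. Ritort, Matrix models as solvable glass models, \emph{Phys. Rev. Lett.} \textbf{74} (1995), 1012--1015.

\bibitem{CMV} F. D. Cunden, F. Mezzadri and P. Vivo, Large deviations of radial statistics in the two-dimensional one-component plasma, \emph{J. Stat. Phys.} \textbf{164} (2016), 1062--1081.

\bibitem{Formal} \emph{Formal large deviation principle for sub-Gaussian Wigner matrices}, preprint, arXiv:2612.48245.

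\bibitem{GH} A. Guionnet and J. Husson, Large deviations for the largest eigenvalue of Rademacher matrices, \emph{Ann. Probab.} \textbf{48} (2020), 1436--1465.

\bibitem{Han} Y. Han, Large deviations of the spectral radius of iid subgaussian random matrices, arXiv:2610.05498.

\bibitem{HMS} S. A. Hartnoll, E. A. Mazenc and Z. D. Shi, Topological order in matrix Ising models, \emph{SciPost Phys.} \textbf{7} (2019), 081.

\bibitem{JLV} H. Jiang, Y. T. Lee and S. S. Vempala, A generalized central limit conjecture for convex bodies, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. \textbf{2266}, Springer, 2020.

\bibitem{Kostlan} E. Kostlan, On the spectra of Gaussian matrices, \emph{Linear Algebra Appl.} \textbf{162} (1992), 385--388.

\bibitem{MM} Y. Ma and X. Meng, Deviation probabilities and sharp Berry--Esseen bound for rightmost eigenvalue of large non-Hermitian chiral random matrices, arXiv:2601.09204.

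\bibitem{MW} Y. Ma and S. Wang, Deviation and moderate deviation for extremal eigenvalues of large chiral non-Hermitian random matrices, arXiv preprint, September 2024.

\bibitem{Osborn} J. C. Osborn, Universal results from an alternate random matrix model for QCD with a baryon chemical potential, \emph{Phys. Rev. Lett.} \textbf{93} (2004), 222001.

\bibitem{Tal} M. Talagrand, \emph{Mean Field Models for Spin Glasses, Volume I}, Springer, 2011.

\end{thebibliography}
\end{document}
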